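# A Short Convergence Proof for the Multi-Precision Quadratic Regularization Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $O(\epsilon^{-2})$ iteration bound of Monnet and Orban for MPR2, a quadratic regularization method that runs in several floating-point formats. The proof measures errors against the computed model decrease, and uses a factorization of the error indicator of the method. The algorithm and the assumptions are unchanged, and no rounding term is neglected. One constant in the original statement has to be corrected: an example shows that the printed bound fails for some admissible parameters. Our bounds imply the corrected statement and are finite for all admissible parameters.

## 1 Introduction

Short floating-point (FP) formats save time and energy, which makes them attractive in large optimization problems such as the training of neural networks. A method that uses them must decide when its computed values are accurate enough to guarantee progress.

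For trust-region methods, Carter [4] and Conn, Gould and Toint [6, §§8.4, 10.6] adapt the accuracy of the objective and of the gradient along the iterations. Gratton and Toint [7] apply this approach to variable precision, and reach a gradient of norm at most $\epsilon$ in $O(\epsilon^{-2})$ iterations.

For regularization methods, the standard complexity argument bounds the regularization parameter and then counts the iterations [2, 5]. Bellavia, Gurioli, Morini and Toint [1] extend it to inexact evaluations by controlling the relative error on the model decrease. In these works, the operations of the method itself are exact. Brisebarre, Carrino, Mary and Riccietti [3] include rounding errors in a local analysis of Newton's method.

Monnet and Orban [9] introduce MPR2 and give a global complexity bound [9, Theorem 1] that accounts for rounding in the step, the candidate, the model decrease and the norms. Their proof, the only one known to us, takes nine lemmas. It builds an auxiliary gradient and an auxiliary Taylor model by backward error analysis, and then compares the exact, computed and auxiliary quantities term by term.

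We prove the bound without these auxiliary objects, using two observations.

- The computed model decrease is a sum of nonnegative terms. It directly controls the squared norms of both the gradient and the step, so it can serve as the unit in which errors are measured.
- The error indicator $\mu_k$ of MPR2 is such that $1+\mu_k$ is a product with one factor per source of error. The test on $\mu_k$ therefore replaces all these factors by one constant.

What remains is the standard argument of [1, 2, 5, 6], which we write out in full. The estimates for the rounded candidate and the stopping test follow [9] and are proved again here.

The theorem of [9] cannot be proved exactly as printed, because one denominator in it is wrong. We prove a stronger form of the statement obtained by putting in the denominator that the argument of [9] actually uses. We also recover the printed constants on an explicit range of parameters, and give a counterexample outside that range.

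Section 2 states the problem, Section 3 proves two rounding error bounds, and Section 4 describes MPR2. Section 5 contains the convergence proof and compares the constants with those of [9]. Section 6 concludes, and Appendix A gives the counterexample.

## 2 Problem Statement and Background

The task is to minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$. Each available FP format provides approximations $\widehat f$ and $\widehat g$ with known error bounds $\omega_f,\omega_g\ge0$:

$$
|f(x)-\widehat f(x)|\le\omega_f(x),\qquad \|\nabla f(x)-\widehat g(x)\|\le\omega_g(x)\,\|\widehat g(x)\|. \tag{1}
$$

The norm is Euclidean. As in [9], the errors in (1) may have any origin.

**Assumption 1.** The gradient $\nabla f$ is Lipschitz continuous with constant $L>0$, and $f\ge f_{\rm low}$ on $\mathbb R^n$.

Integrating the gradient along a segment gives

$$
f(x)-f(x+d)\ge-\nabla f(x)^Td-\tfrac12L\|d\|^2. \tag{2}
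$$

## 3 Finite Precision Preliminaries

### 3.1 Notation and Conventions

We use the arithmetic model of [9]. Finitely many nested binary formats are available. A format with a $p$-bit mantissa has unit roundoff $u=2^{-p}$, and $u_{\min}$ and $u_{\max}$ are the extreme values of $u$. An operation on numbers of different formats takes place in the more precise one. We write $\mathrm{fl}(\cdot)$ for a computed value.

**Assumption 2.** Operations follow IEEE 754 with rounding to nearest, and the run is free of underflow and overflow.

If $2^e\le|t|<2^{e+1}$, then rounding moves $t$ by at most $2^eu$, and $|\mathrm{fl}(t)|\ge2^e$. This gives the classical bound [8, Chapter 2]

$$
|\mathrm{fl}(t)-t|\le u\min\{|t|,\,|\mathrm{fl}(t)|\}, \tag{3}
$$

which is the only property of rounding that the convergence proof needs.

Let $\Gamma_m(u)=mu$. This quantity is called $\gamma_m$ in [9]. The larger choices $mu/(1-mu)$ and $mu/(1-mu/2)$ listed there may be used instead, with no change in the proofs.

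**Assumption 3.** The dimension satisfies $(n+2)u_{\max}\le\Gamma_{n+2}(u_{\max})<1$.

The coefficients called $\alpha_{n+1}$ and $\beta_{n+2}$ in [9] are

$$
\alpha(u)=\frac1{1-\Gamma_{n+1}(u)},\qquad \beta(u)=1-\sqrt{1-\Gamma_{n+2}(u)}. \tag{4}
$$

In [9], $\beta_{n+2}$ is the maximum of this value and $\sqrt{1+\Gamma_{n+2}(u)}-1$. The two definitions agree by concavity of the square root.

### 3.2 Dot Product and Norm Errors

Both lemmas bound an exact value in terms of a computed one. The vectors and operations are in a format with unit roundoff $u$.

**Lemma 1.** If $a$ and $b$ are FP vectors of length $n$ with $a_ib_i\ge0$ for all $i$, then

$$
(1-u)^n\,\mathrm{fl}(a^Tb)\le a^Tb\le(1+u)^n\,\mathrm{fl}(a^Tb).
$$

*Proof.* Each term $a_ib_i$ goes through at most $n$ roundings. By (3), each rounding divides it by a number in $[1-u,1+u]$. Since the terms are nonnegative, the termwise bounds add up. ∎

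**Lemma 2.** If $a$ is an FP vector of length $n$, its computed norm $r=\mathrm{fl}\big(\sqrt{\mathrm{fl}(a^Ta)}\big)$ satisfies

$$
(1-\beta(u))\,r\le\|a\|\le(1+\beta(u))\,r.
$$

*Proof.* Lemma 1 and (3) give $(1-u)^{n+2}r^2\le\|a\|^2\le(1+u)^{n+2}r^2$. With $t=\Gamma_{n+2}(u)$, it follows that $\sqrt{1-t}\,r\le\|a\|\le e^{t/2}r$. It remains to check that $e^{t/2}+\sqrt{1-t}\le2$ on $[0,1)$. Equality holds at $0$, and the derivative $\frac12\big(e^{t/2}-(1-t)^{-1/2}\big)$ is nonpositive because $1-t\le e^{-t}$. ∎

## 4 Multi-Precision Algorithm

### 4.1 Algorithm Description

Algorithm 1 restates [9, Algorithm 2], with the signs of the step and of the model decrease taken from [9, §3.3]. The values $x_k$, $g_k$, $s_k$, $c_k$ and $\Delta_k$ are the computed FP values. As in [9], $\sigma_k$ is representable in every format, and the scalar formulas written without $\mathrm{fl}$ are evaluated exactly. The rule for selecting formats is arbitrary, except that an evaluation uses a format at least as precise as that of its argument.

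---

**Algorithm 1: MPR2** (Monnet and Orban)

**Step 0: Initialization.** Choose $x_0$, $\epsilon>0$, $\sigma_0\ge\sigma_{\min}>0$, and nonnegative constants with

$$
0<\eta_1\le\eta_2<1,\quad 0<\gamma_1<1<\gamma_2\le\gamma_3,\quad 2\eta_0<\eta_1,\quad 2\eta_0+\kappa_\mu\le1-\eta_2. \tag{5}
$$

Set $k=0$. Below, $u_k^x$, $u_k^g$ and $u_k^c$ are the unit roundoffs of the formats of $x_k$, of the gradient and of the candidate.

**Step 1: Termination test.** Let $g_k=\widehat g(x_k)$ and $\omega_k=\omega_g(x_k)$. Stop if

$$
\mathrm{fl}(\|g_k\|)\le\frac{\epsilon}{(1+\beta(u_k^g))(1+\omega_k)}. \tag{6}
$$

**Step 2: Step and candidate.** Compute $s_k=\mathrm{fl}(-g_k/\sigma_k)$ in the format of $g_k$. Set $\alpha_k=\alpha(u_k^g)$, $u_k'=u_k^g+u_k^c+u_k^gu_k^c$, and

$$
\phi_k=\mathrm{fl}\!\left(\frac{\mathrm{fl}(\|x_k\|)}{\mathrm{fl}(\|s_k\|)}\right)\frac{1+\beta(u_k^x)}{1-\beta(u_k^g)}\,(1+u_k^g),\qquad \lambda_k=u_k'(1+\phi_k), \tag{7}
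$$

$$
\mu_k=\frac{\alpha_k\omega_k(1+\lambda_k)+\alpha_k\lambda_k+u_k^g+\alpha_k\Gamma_{n+1}(u_k^g)}{1-u_k^g}. \tag{8}
$$

If $\mu_k>\kappa_\mu$, either raise the precision of the gradient and return to Step 1, or raise that of the candidate and repeat the test. Stop if no available formats give $\mu_k\le\kappa_\mu$.

Compute $\Delta_k=\mathrm{fl}(-g_k^Ts_k)$, and let $c_k$ be $\mathrm{fl}(x_k+s_k)$ cast into the format of the candidate.

**Step 3: Objective values.** Obtain $f_k=\widehat f(x_k)$ and $f_k^+=\widehat f(c_k)$ in formats for which $\omega_f(x_k)\le\eta_0\Delta_k$ and $\omega_f(c_k)\le\eta_0\Delta_k$. Stop if this is impossible.

**Step 4: Acceptance.** Set $\rho_k=(f_k-f_k^+)/\Delta_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=c_k$. Otherwise $x_{k+1}=x_k$.

**Step 5: Update.** Choose

$$
\sigma_{k+1}\in\begin{cases}[\max(\sigma_{\min},\gamma_1\sigma_k),\ \sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\ \gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_2\sigma_k,\ \gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}
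$$

Increase $k$ by one and return to Step 1.

---

An iteration is *completed* if it reaches Step 5. Quantities indexed by $k$ denote their final values in iteration $k$, after the finitely many increases of precision.

### 4.2 Note on $\mu_k$

Since $\alpha_k\Gamma_{n+1}(u_k^g)=\alpha_k-1$, definition (8) factors as

$$
1+\mu_k=\frac{\alpha_k(1+\lambda_k)(1+\omega_k)}{1-u_k^g}. \tag{9}
$$

The test $\mu_k\le\kappa_\mu$ therefore implies

$$
\alpha_k(1+\lambda_k)(1+\omega_k)\le1+\kappa,\qquad\text{where }\ \kappa:=\kappa_\mu-u_{\min}. \tag{10}
$$

Each factor on the left is at least $1$. The proof uses the test only through (10).

## 5 Convergence Analysis

### 5.1 Complexity Bound

Let Assumptions 1–3 hold, and let $d_k=c_k-x_k$ be the exact displacement to the candidate.

**Lemma 3.** At every completed iteration, $\Delta_k>0$ and

$$
\sigma_k\|d_k\|^2\le(1+\kappa)^2\Delta_k, \tag{11}
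$$

$$
(1+\omega_k)^2\|g_k\|^2\le(1+\kappa)^2\sigma_k\Delta_k, \tag{12}
$$

$$
-\nabla f(x_k)^Td_k\ge(1-\kappa)\Delta_k. \tag{13}
$$

*Proof.* We drop the index $k$ and write $u=u_k^g$ and $\Gamma=\Gamma_{n+1}(u)$. Since (6) fails, $g$ and $s$ are nonzero.

Lemma 2 and (3), applied to (7), give $\|x\|\le\phi\|s\|$. Each component of $x+s$ is rounded at most twice to produce $c$, with total relative error at most $u'$. Hence

$$
\|d-s\|\le u'\|x+s\|\le\lambda\|s\|,\qquad \|d\|\le(1+\lambda)\|s\|. \tag{14}
$$

By (3), $g_is_i\le0$, and each of $|g_i|$ and $\sigma|s_i|$ is at most $1+u$ times the other. Lemma 1 then yields

$$
\max\Big\{\sigma\|s\|^2,\ \frac{\|g\|^2}{\sigma}\Big\}\le(1+u)(-g^Ts)\le(1+u)^{n+1}\Delta\le\alpha\Delta, \tag{15}
$$

where the last step uses $(1+u)^{n+1}\le e^{\Gamma}\le1/(1-\Gamma)$. In particular, $\Delta>0$. By (10), both $\alpha(1+\lambda)^2$ and $\alpha(1+\omega)^2$ are at most $(1+\kappa)^2$, so (11) and (12) follow from (14) and (15).

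The geometric mean of the two bounds in (15) is $\|g\|\|s\|\le\alpha\Delta$. With Lemma 1, (14) and (1), this gives

$$
\begin{aligned}
-\nabla f(x)^Td&=-g^Ts-g^T(d-s)-(\nabla f(x)-g)^Td\\
&\ge(1-\Gamma)\Delta-\big(\lambda+\omega(1+\lambda)\big)\,\alpha\Delta .
\end{aligned}
$$

By (10), $\big(\lambda+\omega(1+\lambda)\big)\alpha\le1+\kappa-\alpha\le\kappa-\Gamma$, which proves (13). ∎

With $\beta=\beta(u_{\max})$, define

$$
\bar\sigma=\frac{L(1+\kappa)^2}{2(1-\eta_2-2\eta_0-\kappa)},\qquad
\sigma_{\max}=\max\{\sigma_0,\gamma_3\bar\sigma\},\qquad
\kappa_s=\Big(\frac{1+\beta}{1-\beta}\Big)^2\frac{(1+\kappa)^2\sigma_{\max}}{\eta_1-2\eta_0}. \tag{16}
$$

These constants are finite, since (5) gives $1-\eta_2-2\eta_0-\kappa\ge u_{\min}>0$.

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that Algorithm 1 does not stop at Step 2 or Step 3. Then it stops at an iterate with $\|\nabla f(x_k)\|\le\epsilon$, after at most

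$$
N_s=\kappa_s\,\big(f(x_0)-f_{\rm low}\big)\,\epsilon^{-2}
$$

successful iterations, and at most

$$
N_s\Big(1+\frac{|\log\gamma_1|}{\log\gamma_2}\Big)+\frac1{\log\gamma_2}\log\frac{\sigma_{\max}}{\sigma_0} \tag{17}
$$

iterations in all.

*Proof.* Consider a completed iteration $k$. Step 3 and (1) ensure that

$$
\Big|\rho_k-\frac{f(x_k)-f(c_k)}{\Delta_k}\Big|\le2\eta_0. \tag{18}
$$

Combining this with (2), (11) and (13), we get

$$
\rho_k\ge1-\kappa-2\eta_0-\frac{L(1+\kappa)^2}{2\sigma_k}.
$$

If $\sigma_k\ge\bar\sigma$, then $\rho_k\ge\eta_2$ and $\sigma_{k+1}\le\sigma_k$. Otherwise $\sigma_{k+1}\le\gamma_3\bar\sigma$. By induction, the regularization parameter never exceeds $\sigma_{\max}$.

Since (6) fails, Lemma 2 gives $(1+\omega_k)\|g_k\|>\epsilon(1-\beta)/(1+\beta)$. If the iteration is successful, (18) and (12) therefore imply

$$
f(x_k)-f(x_{k+1})\ge(\eta_1-2\eta_0)\Delta_k\ge\epsilon^2/\kappa_s.
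$$

The other iterations leave $x_k$ unchanged, and $f\ge f_{\rm low}$. Thus at most $N_s$ iterations are successful.

Suppose that $K$ iterations have been completed, of which $S\le N_s$ were successful. Step 5 gives

$$
\sigma_0\,\gamma_1^{S}\,\gamma_2^{K-S}\le\sigma_K\le\sigma_{\max},
$$

and taking logarithms bounds $K$ by (17). The algorithm therefore stops, and by hypothesis it does so at Step 1. There, (1), Lemma 2 and (6) give

$$
\|\nabla f(x_k)\|\le(1+\omega_k)\big(1+\beta(u_k^g)\big)\,\mathrm{fl}(\|g_k\|)\le\epsilon. \qquad ∎
$$

### 5.2 Note on the Constants

The bounds of [9, Theorem 1] are those of Theorem 1 with $\kappa_s$ and $\sigma_{\max}$ replaced by

$$
\kappa_s^*=\Big(\frac{1+\beta}{1-\beta}\cdot\frac{1+\kappa_\mu}{1-u_{\max}}\Big)^2\frac{\sigma_{\max}^*}{(\eta_1-2\eta_0)(1-\Gamma_{n+1})},\qquad
\sigma_{\max}^*=\frac{\gamma_3L\,\alpha\,(1+a/\alpha)^2}{D}.
$$

Here $a=\kappa_\mu(1-u_{\min})$, and $\alpha\ge1$ is the coefficient (4) of the gradient format. We read $\beta$ and $\Gamma_{n+1}$ at $u_{\max}$, so that they cover all formats. The bound $\sigma_k\le\sigma_{\max}^*$ of [9, Lemma 8] tacitly requires $\sigma_0\le\sigma_{\max}^*$, which we assume for this comparison.

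Two values of $D$ occur in [9]:

$$
D_{\rm printed}=1-\eta_2-\eta_0-\tfrac12\kappa_\mu,\qquad D_{\rm used}=1-\eta_2-2\eta_0-\kappa_\mu.
$$

Lemmas 7 and 8 of [9] are stated with the first, but the last step of the proof of Lemma 7 uses the second.

We have $-1<\kappa\le a$ and $0\le a<1$. The function $\alpha(1+a/\alpha)^2=\alpha+2a+a^2/\alpha$ increases for $\alpha\ge1$, so it is at least $(1+a)^2\ge(1+\kappa)^2$. Comparing with (16), we obtain

$$
0<D\le2D_{\rm used}\quad\Longrightarrow\quad\sigma_{\max}\le\sigma_{\max}^*\ \text{ and }\ \kappa_s\le\kappa_s^*.
$$

This has two consequences.

1. **With $D=D_{\rm used}$**, Theorem 1 implies both bounds of [9, Theorem 1] whenever they are finite. Theorem 1 also covers the case $D_{\rm used}=0$, which (5) allows.
2. **With $D=D_{\rm printed}$**, Theorem 1 implies both bounds as printed whenever $2\eta_0+\kappa_\mu\le\frac23(1-\eta_2)$. Some restriction is necessary, as Appendix A shows.

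## 6 Conclusion

Once errors are measured against the computed model decrease, the rounding analysis of an MPR2 iteration reduces to the three inequalities of Lemma 3. The standard counting argument then gives the complexity bound. Apart from the stopping test and the accuracy of the objective values, the proof of Theorem 1 uses only these inequalities. It therefore applies to any other way of computing the candidate and the model decrease that satisfies them.

## Appendix A. A Counterexample to the Printed Constant

This appendix is not needed for Theorem 1.

Let $t\le2^{-12}$ be a power of two. Use a single format with $u\le t^3$, and $\Gamma_m(u)=mu$. Double precision suffices for $t=2^{-12}$. Take $n=1$ and

$$
f(x)=\tfrac12x^2,\quad \widehat f(x)=\tfrac12\mathrm{fl}(x^2),\quad \omega_f(x)=\tfrac12ux^2,\quad \widehat g(x)=2x,\quad \omega_g(x)=\tfrac12.
$$

Then (1) holds, $L=1$ and $f_{\rm low}=0$. Choose $x_0=1$, $\epsilon=\frac12$, $\sigma_0=\sigma_{\min}=4$, and

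$$
\gamma_1=\tfrac12,\quad\gamma_2=\gamma_3=2,\quad\eta_0=\tfrac t2,\quad\eta_1=\eta_2=\tfrac12-3t,\quad\kappa_\mu=\tfrac12+t.
$$

These values satisfy (5), with $D_{\rm used}=t$ and $D_{\rm printed}=\frac14+2t$. At Step 5, halve $\sigma$ after a success and double it after a failure.

*The accuracy tests pass.* Suppose that $x>0$ and that $\sigma$ is a power of two in $[4,1/(4t)]$. Scaling by a power of two is exact, so

$$
s=-2x/\sigma,\qquad \Delta=8\widehat f(x)/\sigma,\qquad c=x(1-2/\sigma)(1+\delta),\quad|\delta|\le u.
$$

Since $|x/s|=\sigma/2$, we have $\phi\le\sigma$ and $\lambda\le3u(1+\sigma)\le t^2$. By (9),

$$
1+\mu\le\frac{3(1+t^2)}{2(1-3u)}\le1+\kappa_\mu.
$$

Moreover, $\omega_f(c)\le\omega_f(x)\le\frac12t^2x^2\le\eta_0\Delta$. Neither Step 2 nor Step 3 stops the run.

*The accepted steps are short.* By (3), $\widehat f(c)/\widehat f(x)=(1-2/\sigma)^2(1+\theta)$ with $|\theta|\le(1+u)^4-1\le5u$. Since $\rho=\frac\sigma8\big(1-\widehat f(c)/\widehat f(x)\big)$, we obtain

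$$
\Big|\rho-\Big(\frac12-\frac1{2\sigma}\Big)\Big|\le\frac{5u\sigma}8<t.
$$

The iteration thus fails if $\sigma\le1/(8t)$ and succeeds if $\sigma=1/(4t)$. By induction, $x$ stays positive and $\sigma$ stays a power of two in $[4,1/(4t)]$. Each success multiplies $x$ by a number in $[1-9t,1-7t]$, so the run ends at Step 1.

After $S$ successes, $x\ge1-9tS$. Reaching $|f'(x)|\le\frac12$ therefore takes

$$
S\ge\frac1{18t}>227
$$

successful iterations.

*The printed bound is smaller.* With $D=D_{\rm printed}$, we have $\sigma_0<\sigma_{\max}^*<19$ and $\kappa_s^*<2.26\cdot19/0.49<90$. The printed bound allows fewer than $180$ successful iterations, whatever the value of $t$. It therefore fails, and by an arbitrarily large factor as $t\to0$.

On this example, Theorem 1 gives $N_s<21/t$, which is the correct order in $t$.
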